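# Exact Asymptotic Performance of FastICA When the Number of Sources Is a Small Fixed Fraction of the Data Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical expressions for the accuracy of FastICA assume that the number $d$ of sources is fixed while the data length $N$ grows. This paper derives their exact counterparts for $d/N\to\gamma>0$, with $\gamma$ below a constant, for both the one-unit and the symmetric algorithm. Each source may have its own distribution, possibly skewed or discrete, and its own nonlinearity. We assume bounded fifth moments, smooth nonlinearities with bounded derivatives, and a uniform version of the usual separability condition. For runs that settle near the separating solution, a typical off-diagonal element of the gain matrix is asymptotically Gaussian. Its variance equals that of a *supervised* separator of *Gaussian* signals trained on a noisy reference, whose parameters solve a system of fixed point equations. We also show how to estimate these variances and the signal-to-interference ratios consistently from the output alone.

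## 1. INTRODUCTION

Independent component analysis (ICA) recovers independent signals from an unknown linear mixture, and FastICA [3] is its most widely used algorithm. Tichavský, Koldovský and Oja [1, 2] derived the asymptotic variances of its gain matrix by analyzing one iteration from the ideal solution. They used estimates of these variances to choose between the variants of the algorithm. Later work treated skewed sources and further variants [4, 5]. All these results keep $d$ fixed.

Auddy and Yuan [6] showed that accurate separation is statistically possible once $N$ is a large multiple of $d$. Their normal approximations, however, need $N$ of order at least $d^2$. Sample sizes needed from a random start are studied in [7]. Thus the classical formulas predict an interference of order $d/N$, but to our knowledge its actual value was unknown whenever this ratio does not vanish.

The corresponding question for regression was answered in [8, 9], and data-driven corrections were given in [10]. Our scalar equations resemble theirs. Symmetric FastICA is harder, because it has of order $N^2$ parameters coupled by orthogonality. It is a matrix factorization of extensive rank, a class of problems studied by perturbative and mean-field methods in [11, 12].

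This paper gives the limit law of the gain matrix in this regime (Proposition 1) and a blind estimator of its variances (Proposition 2). The proof uses graph matrices and a separator count in the style of [13], and ideas from traffic probability [14, 15] and free Wick products [16]. That an entrywise nonlinearity acts as a linear term plus noise is familiar from [17]. The construction of the fixed point is inspired by Bolthausen's treatment of the TAP equations [18].

## 2. DATA MODEL AND THE METHOD

The data are $X=AS$, where $A$ is invertible and the $d\times N$ matrix $S$ has independent entries. Its row $s_k$ is a sample from a law $P_k$ and is extracted with a nonlinearity $g_k$. We call $\theta_k=(P_k,g_k)$ the *type* of the source.

Fix $K\ge1$ and put $\delta=1/(4K)$. With $\mu=\mathrm E[sg(s)]$ and $\rho=\mathrm E[g'(s)]$, let $\Theta$ be the set of types such that

1. $\mathrm Es=0$, $\mathrm Es^2=1$ and $\mathrm E|s|^5\le K$;
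2. $g(0)=0$, $|g'|\le K$, $|g''|\le K$, and $g''$ is $K$-Lipschitz;
3. $\mu-\rho\ge1/K$.

Condition 2 admits "tanh" and "gauss", but not "pow3". For odd $g$, replacing $g$ by $-g$ changes only signs in the output, so condition 3 amounts to $|\mu-\rho|\ge1/K$.

The set $\Theta$ is compact under quadratic Wasserstein convergence of $P$ and local $C^2$ convergence of $g$. We assume that $d/N\to\gamma>0$ and that the empirical distribution of $\theta_1,\dots,\theta_d\in\Theta$ converges to a law $\pi$.

For rows, write $\langle x,y\rangle=xy^T/N$ and $|x|^2=\langle x,x\rangle$. For $d\times N$ matrices, write
$$\langle Y,Y'\rangle=\frac1d\sum_k\langle y_k,y_k'\rangle,\qquad |Y|^2=\langle Y,Y\rangle,\qquad \|Y\|^2=\mathrm E|Y|^2,$$
and let $\|Y\|_{\rm op}$ be the operator norm of $Y/\sqrt N$. Singular values of such matrices are scaled in the same way.

### 2.1. Preprocessing

Let $S_c$ be $S$ with its row means removed, let $R=S_cS_c^T/N$, and let $\Pi$ be the orthogonal projector onto the row space of $S_c$. The centered data have the same row space, so $\Pi$ is known. The whitened data equal $Z=R^{-1/2}S_c$ up to a rotation. As in [1], $Z$ is the *ideal solution*.

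### 2.2. The FastICA Algorithm

In terms of the current output $Y$, one iteration reads
$$Y^+=\mathcal O(Q(Y)),\qquad q_k(y_k)=\big(g_k(y_k)-\hat\rho_ky_k\big)\Pi,\tag{1}$$
where $q_k$ is the $k$-th row of $Q$ and $\hat\rho_k$ is the sample mean of $g_k'(y_k)$. Here $\mathcal O(Q)=\Lambda^{-1}Q$, with
$$\Lambda=\mathrm{diag}(|q_k|)\ \text{ (one-unit)},\qquad \Lambda=(QQ^T/N)^{1/2}\ \text{ (symmetric)}.\tag{2}$$
Equivalently, $\mathcal O(Q)$ maximizes $\langle Q,\cdot\rangle$ over the set $\mathcal C$ of matrices $Y=Y\Pi$ with unit rows, respectively orthonormal rows. If $\Lambda$ is singular, any maximizer is taken.

Fix a radius $r>0$. A sequence of random outputs $Y\in\mathcal C$, obtained from any initialization and suitably sorted, is a *successful run* if

- $\|Y^+-Y\|\to0$, and
- the expected fraction of rows with $|y_k-s_k|>r$ tends to zero.

### 2.3. Measure of the separation quality

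The gain matrix and the signal-to-interference ratios are defined by
$$Y=GS_c,\qquad \mathrm{SIR}_k=\frac{G_{kk}^2}{\sum_{l\ne k}G_{kl}^2}.$$
In limit statements, the distinct sources $k,l$ and the sample index $t$ are drawn uniformly at random. We write $x_k\rightsquigarrow x(\theta)$ if $(\theta_k,x_k)$ converges in law to $(\theta,x(\theta))$, where $\theta\sim\pi$.

## 3. A GAUSSIAN REFERENCE EXPERIMENT

Let $a$ and $v$ be measurable functions on $\Theta$ with $2\delta\le a\le3K$ and $0\le v\le9K^2$. Draw the types independently from $\pi$, and draw independent standard Gaussian $d\times N$ matrices $S^\circ$ and $\Gamma$. A receiver observes a mixture of the signals $S^\circ$ and the training signal
$$T=\mathrm{diag}(a(\theta_k))\,S^\circ+\mathrm{diag}\big(\sqrt{v(\theta_k)}\big)\,\Gamma .\tag{3}$$
With $\Pi^\circ$ the projector onto the row space of $S^\circ$, the constrained least squares fit to $T$ is
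$$Y^\circ=\mathcal O(T\Pi^\circ)=G^\circ S^\circ .\tag{4}$$

Let $\Lambda$ be the matrix (2) for $Q=T\Pi^\circ$, with eigendecomposition $U\,\mathrm{diag}(\lambda_i)\,U^T$. Define
$$c_k(\Lambda)=\frac d{N\Lambda_{kk}}\ \text{ (one-unit)},\qquad c_k(\Lambda)=\frac1N\sum_{i,j}\frac{U_{ki}^2}{\lambda_i+\lambda_j}\ \text{ (symmetric)},\tag{5}$$
where eigenvalues below $\delta$ are raised to $\delta$. This number measures the response of an output sample to its own training sample.

For small $\gamma$, the Appendix shows that there are functions $m,c,D,V$ such that
$$\langle y_k^\circ,s_k^\circ\rangle\rightsquigarrow m(\theta),\qquad c_k(\Lambda)\rightsquigarrow c(\theta),\qquad G^\circ_{kk}\rightsquigarrow D(\theta),\tag{6}$$
and such that $\sqrt NG^\circ_{kl}$ has limiting variance $V(\theta,\theta')$ for sources of types $\theta,\theta'$. These functions involve the source laws only through $a$ and $v$.

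## 4. ANALYSIS

It remains to find the training signal that corresponds to FastICA. For a type $\theta=(P,g)$, let $s\sim P$ and $\zeta\sim\mathcal N(0,1)$ be independent, and put $\sigma^2=1-m^2-c^2v$. We seek numbers $b,\eta$ and functions $y,\xi$ of $(s,\zeta)$ such that
$$y=ms+c\xi+\sigma\zeta,\qquad g(y)=\eta+as+by+\xi,\tag{7}$$
$$\mathrm E\xi=\mathrm E[\xi s]=0,\qquad \mathrm E\xi^2=v,\qquad \mathrm E\frac{g'(y)-b}{1-c\,(g'(y)-b)}=0.\tag{8}$$
Since $m$ and $c$ depend on $(a,v)$ through (6), this is a closed system.

**Proposition 1.** There are $r,\gamma_0>0$, depending only on $K$, such that the following holds for $0<\gamma<\gamma_0$ and for both variants of the algorithm.

1. The system (6)–(8) has exactly one solution, up to $\pi$-null sets, with $2\delta\le a\le3K$, $v\le9K^2$ and $|b|\le K$.

2. Successful runs exist. The iterates $Y^{(n)}$ of (1) started at $Z$ satisfy $\limsup_N\|Y^{(n)}-Y\|\le2^{1-n}$ for every successful run $Y$.

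3. For every successful run,
$$\big(\theta_k,\theta_l,\sqrt NG_{kl}\big)\ \longrightarrow\ \big(\theta,\theta',\sqrt{V(\theta,\theta')}\,\zeta\big)\quad\text{in law},\tag{9}$$
where $\theta,\theta'\sim\pi$ and $\zeta\sim\mathcal N(0,1)$ are independent. Moreover $(\theta_k,S_{kt},Y_{kt})\to(\theta,s,y)$ in law, and
$$\mathrm{SIR}_k\rightsquigarrow\frac{D(\theta)^2}{\gamma\int V(\theta,\theta')\,\pi(d\theta')}\in(0,\infty].\tag{10}$$

4. Put $\alpha=\mu-\rho$ and $w=\mathrm{Var}\,g(s)-\mu^2$, with primes referring to $\theta'$. Uniformly over almost all types,
$$V^{1U}=\frac w{\alpha^2}+O(\sqrt\gamma),\qquad V^{SYM}=\frac{w+w'+\alpha'^2}{(\alpha+\alpha')^2}+O(\sqrt\gamma).\tag{11}$$

*Proof:* See Appendix.

The leading terms in (11) are the expressions of [1], with the correction for $\mathrm Eg(s)\ne0$ known from [4]. Formulas (9) and (10) are exact at fixed $\gamma$.

Part 2 takes $N\to\infty$ before $n\to\infty$. The constant $\gamma_0$ is not computed, and we do not claim that a random start succeeds. There is evidence that finding a good start is computationally hard at these data lengths [6].

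Three consequences are worth noting.

(1) Suppose there are finitely many types, each in positive proportion. For the recursion started at $Z$, pairs of sources with the same types are exchangeable. The Gaussian limit in (9) then holds for each individual pair.

(2) In the one-unit case, BPSK sources with odd $g$ give the solution $y=s$, $\xi=0$. Hence the vanishing variance noticed in [1] persists for all $\gamma<\gamma_0$.

(3) The output error contains the nonlinear term $c\xi$. A memoryless correction removes it and leaves the source in independent Gaussian noise:
$$y-c\,(g(y)-by-\eta)=(m-ac)s+\sigma\zeta .$$

## 5. EXAMPLE OF UTILIZATION

The parameters of the reference experiment can be read from the output without knowing the source laws.

Let $g(Y)$ have rows $g_k(y_k)$. For $b\in[-K,K]^d$, take the matrix $g(Y)Y^T/N-\mathrm{diag}(b)$. Let $\hat\Lambda(b)$ be its diagonal part in the one-unit case and its symmetric part in the symmetric case. Define $\hat b$ by
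$$b_k=\frac{\sum_t\omega_{kt}\,g_k'(Y_{kt})}{\sum_t\omega_{kt}},\qquad \omega_{kt}=\frac1{1-c_k(\hat\Lambda(b))\,(g_k'(Y_{kt})-b_k)}.\tag{12}$$
With $\tilde g_k$ the centered row $g_k(y_k)$, put
$$\hat v_k=\frac{|\tilde g_k(I-\Pi)|^2}{1-d/N},\qquad \hat a_k=\max\big\{|\tilde g_k-\hat b_ky_k|^2-\hat v_k,\ 4\delta^2\big\}^{1/2}.\tag{13}$$
Now run the experiment (3)–(4) with the row parameters $(\hat a_k,\hat v_k)$. Writing $\mathrm E^\circ$ for the average over its Gaussian matrices, define
$$\hat V_{kl}=N\,\mathrm E^\circ(G^\circ_{kl})^2,\qquad \widehat{\mathrm{SIR}}_k=\frac{N\,\mathrm E^\circ(G_{kk}^\circ)^2}{\sum_{l\neq k}\hat V_{kl}}.$$

**Proposition 2.** Let $0<\gamma<\gamma_0$ and let $Y$ be a successful run. The types may be any elements of $\Theta$, with no limit law assumed. Then (12) has a unique solution for large $N$, obtained by iteration, and
$$\widehat{\mathrm{SIR}}_k^{-1}-\mathrm{SIR}_k^{-1}\to0\quad\text{in probability}.$$
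For the symmetric algorithm,
$$\sqrt N\,G_{kl}\big/\sqrt{\hat V_{kl}}\to\mathcal N(0,1)\quad\text{in law}.$$
The same holds for the one-unit algorithm if $w\ge1/K$ for all sources.

*Proof:* See Appendix.

Smart FastICA [1] compares estimated SIRs to select a variant for each source. Proposition 2 makes such a selection valid at positive $\gamma$. Among finitely many successful runs, the largest $\widehat{\mathrm{SIR}}_k$ picks one with asymptotically least interference, for all but a vanishing fraction of the sources.

## 6. EXAMPLES

*Example 1: the one-unit algorithm.* Put $\lambda=\sqrt{a^2+\gamma v}$, the limiting row norm of $T\Pi^\circ$. The rows of (4) are then normalized ordinary regressions. The mean of an inverse Wishart matrix gives
$$m=D=\frac a\lambda,\qquad c=\frac\gamma\lambda,\qquad V^{1U}=\frac v{(1-\gamma)\lambda^2},\qquad \mathrm{SIR}^{1U}=\frac{(1-\gamma)a^2}{\gamma v}.\tag{14}$$
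The system (7)–(8) therefore decouples over the types.

The plug-in estimate of [1] is $N(\hat\mu-\hat\rho)^2/[(d-1)(\hat\beta-\hat\mu^2)]$, where we take $\hat\beta$ to be the sample variance of $g(y_k)$. At the fixed point, $\tilde g_k\Pi$ is asymptotically $(\lambda+b)y_k$, and $|\tilde g_k(I-\Pi)|^2\rightsquigarrow(1-\gamma)v$; see (22). Hence $\hat\mu\rightsquigarrow\lambda+b$ and $\hat\beta-\hat\mu^2\rightsquigarrow(1-\gamma)v$.

By (8), $b$ is an average of $g'(y)$ with weights increasing in $g'(y)$, so $b\ge\mathrm Eg'(y)$. For $v>0$, the ratio of the plug-in SIR to the true SIR thus tends to
$$\frac{(\lambda+b-\mathrm Eg'(y))^2}{(1-\gamma)^2a^2}>\frac1{(1-\gamma)^2}.$$
The classical estimate is systematically too optimistic in this regime.

*Example 2: the symmetric algorithm with a single type.* Let $\tau^2=v/a^2>0$. The Hermitian dilation of $T\Pi^\circ/a$, written in whitened coordinates, converges to $\mathsf x=\mathsf r+\mathsf n$. Here $\mathsf r$ has the symmetrized square root of the Marchenko–Pastur law, and $\mathsf n$ is a free semicircular element of variance $\gamma\tau^2$ [21].

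Let $h(z)$ be the Cauchy transform of $\mathsf x$ and put $\omega=z-\gamma\tau^2h$. Subordination [22] says that the conditional expectation of $(z-\mathsf x)^{-1}$ given $\mathsf r$ is $(\omega-\mathsf r)^{-1}$. The Marchenko–Pastur equation then becomes
$$(1-\gamma)h/\omega=(\omega h-1)-\gamma h^2,\tag{15}$$
a cubic equation for $h$. If $x,x'$ are independent with the law of $\mathsf x$, then
$$ac=\gamma\,\mathrm E\frac1{|x|+|x'|},\qquad m=\mathrm E|x|-ac\,\tau^2.$$

The traces of $(z-\mathsf x)^{-1}$ against $\mathsf r^{-1}$, $\mathsf r$ and $\mathsf n/\tau^2$ are $h/\omega$, $\omega h-1$ and $\gamma h^2$. So (15) is a linear identity between these traces, and it extends from resolvents to $\mathrm{sign}(\mathsf x)$. This gives $(1-\gamma)D=m-ac$. The mean squared row norm of $G$ is $d^{-1}\mathrm{tr}R^{-1}\to1/(1-\gamma)$, and therefore
$$\mathrm{SIR}^{SYM}=\frac{(m-ac)^2}{1-\gamma-(m-ac)^2}.$$

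## 7. APPENDIX – PROOFS OF PROPOSITIONS 1 AND 2

Constants $C$ depend only on $K$. We choose $r$ small and then $\gamma_0$ small. "Whp" means with probability tending to one.

We use the following consequence of [19]. For $N\ge2d$ independent copies $x_t$ of a centered isotropic vector whose one-dimensional marginals have bounded fifth moments, the sample covariance is whp within $C(\max_t\|x_t\|_2^2/N+\sqrt{d/N})$ of $I$ in operator norm.

For the columns of $S$, Rosenthal's inequality gives the moment bound, and also $\max_t\|x_t\|_2^2\le2d$ whp. By Chebyshev's inequality, the vector of row means has Euclidean norm at most $2\sqrt\gamma$ whp. Hence whp
$$\text{all eigenvalues of }R\text{ lie within }C\sqrt\gamma\text{ of }1.\tag{16}$$
Events of vanishing probability can be ignored in the norms of signal matrices below, because their squares are uniformly integrable.

### A. Diagrams

Let $\Gamma_0,\Gamma_1,\dots$ be independent standard Gaussian $d\times N$ matrices. Represent $S_{kt}=f_{\theta_k}(\Gamma_0(k,t))$ by the quantile transform, which is continuous in $\theta$ as an element of $L^2$. Choose an orthonormal basis $(\psi_j)$ of $L^2(\pi)$ consisting of continuous functions.

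A *diagram* is a simple bipartite graph with row vertices, column vertices and two ordered terminals. Each edge carries a nonconstant orthonormal Hermite product in the $\Gamma_i$. Each internal row vertex carries some $\psi_j$. We use two recursively defined kinds of diagrams.

- A *word* is a series connection of letters. It is *long* if it has at least two letters.
- A *letter* has one row terminal and one column terminal. It is a single edge, or a parallel connection of at least two pieces. The pieces are long words, except that one may be an edge.

A letter remains connected after the deletion of any vertex.

The matrix $X_\alpha$ of a diagram $\alpha$ is indexed by the labels of its terminals. Its entry is the sum, over all injective labellings with these terminal labels, of the product of the edge and vertex functions. We divide this sum by $\sqrt{|\mathrm{Aut}\,\alpha|}$, by $\sqrt d$ for each internal row vertex, and by $\sqrt N$ for each internal column vertex.

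**Lemma 1.** The following limits hold jointly, with all moments, uniformly in the terminal labels.

- The entries of distinct long words at a given position become independent standard Gaussians, independent of the $\Gamma_i(k,t)$.
- The entry of a letter becomes its edge polynomial, if it has one, times $\prod_\alpha H_{n_\alpha}(X_\alpha)$. Here $n_\alpha$ is the multiplicity of the piece $\alpha$ and $H_n$ is the orthonormal Hermite polynomial.
- The families at $(k,t)$ and $(k,t')$, $t\ne t'$, become independent.

*Proof.* Expand a mixed moment. A term vanishes unless every labelled edge occurs in at least two factors. So every internal vertex shares its label with a vertex of another factor. Each internal vertex carries a weight of order $N^{-1/2}$. Hence only perfect matchings of internal vertices, with labels different from the terminal labels, survive.

Matched vertices must carry the same labelled edges. The interior of a long word is connected, so the matching maps whole long words onto long words in other factors and preserves the terminal labels. Orthonormality forces equal edge and vertex functions, and the number of isomorphisms cancels the normalization. What remains is Wick's formula with no pair inside a factor. This is the moment formula for Hermite products. ∎

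**Lemma 2.** Consider a product of word matrices $X_\alpha/\sqrt N$, their transposes, and matrices $\mathrm{diag}(\phi(\theta_k))$ with $\phi$ continuous. Its expected normalized trace converges. The limit is a sum over the non-crossing pairings of equal letters that have no pair within a word. The weights do not depend on the internal structure of the letters.

*Proof.* Cut the words into letters. The trace is a sum over labellings of a closed chain $B_1,\dots,B_{2n}$ of letters, starting at a row vertex $v_0$. Add the blocks $B_0=B_{2n+1}=\{v_0\}$. In a nonzero term, each letter is labelled injectively and every labelled edge occurs in at least two letters. Call such labellings admissible. With $|B_i|$ the number of vertices and $p=\sum_{i=1}^{2n}(|B_i|-1)$, the normalization is of order $N^{-1-p/2}$.

Call a vertex of $B_i$ *old* if its label occurs in an earlier block, and *recurring* if it occurs in a later one. Every vertex has at least one of these properties. Call it a *pivot* if it has both. The left terminal is old, the right terminal is recurring, and every edge has two old ends or two recurring ends. Thus every path between the terminals contains a pivot. Counting first and last occurrences gives
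$$2\,\#\{\text{labels}\}=2+\sum_{i=1}^{2n}\big(|B_i|-\#\{\text{pivots of }B_i\}\big)\le2+p .$$
So only labellings with exactly one pivot per letter contribute to the limit.

This pivot lies on every path between the terminals, so it is a terminal. Suppose it is the left one. Then the right terminal is not old. The edges at a vertex that is not old must occur later, so its neighbors are recurring. By connectivity, no vertex except the pivot is old. Call such a letter *opening*, and call the mirror case *closing*.

The letter $B_1$ opens and $B_{2n}$ closes. Hence some opening $B_i$, from label $u$ to label $v$, is followed by a closing $B_{i+1}$, from $v$ to $u'$. If a label of $B_{i+1}$ first occurs in $B_i$, as $v$ does, then all its edges in $B_{i+1}$ also lie in $B_i$. Since $B_{i+1}$ stays connected without the label $u$, all its edges lie in $B_i$. By symmetry, the two letters have the same labelled edges. These edges, and all their labels except $u,u'$, occur nowhere else.

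We show by induction on $n$ that $u=u'$ and that the chain is a tour of a tree whose edges are such pairs of letters. The case $n=1$ is immediate. In general, delete $B_i,B_{i+1}$ and rename $u'$ as $u$. If $u\neq u'$, then $u$ has no later occurrence and $u'$ has no earlier one. So in either case the new labelling is admissible and attains the bound, and it is a tour of a tree.

If $u\ne u'$, then $u\ne v_0$. The tree edge from $u$ towards $v_0$ is then traversed once before the deleted pair and once after it. Before the renaming, the edges at $u$ in the first of these two letters occurred only once. This is a contradiction.

Orthonormality now forces paired letters to be equal, and their automorphism factors cancel. A word is labelled injectively exactly when it does not backtrack on the tree. The weight of a pairing is a power of $\gamma$ times one $\pi$-integral for each row vertex of the tree. ∎

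We need three consequences of Lemma 2.

First, the limits are unchanged if distinct letters are replaced by independent Gaussian matrices and the types are drawn independently from $\pi$. We call this the *Gaussian model*.

Second, the limiting moments grow at most exponentially. So a finite combination of words differs from a matrix of bounded operator norm by a term that vanishes in every normalized Schatten norm.

Third, in a pairing that links two adjacent words, their two innermost letters must be paired. The product of two words therefore has the same limiting moments as a sum of two terms: a multiple of their concatenation and, if the innermost letters are equal, a multiple of the product with these letters removed. The difference tends to zero in mean square. By induction, and by expanding vertex functions in the $\psi_j$, every product of words is approximated in mean square by combinations of words and diagonal matrices. The coefficients are the same in both models.

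### B. Rules of calculation

Let $\mathcal H_0=\mathcal L_0\oplus\mathcal G_0$ be the Hilbert space with an orthonormal basis consisting of the letters and the long row-to-column words. Put
$$\mathcal H=L^2(\pi;\mathcal H_0)=\mathcal L\oplus\mathcal G .$$
Write $\langle h,h'\rangle_\theta$ and $|h|_\theta$ for the inner product and norm at a given type.

Lemma 1 identifies $\mathcal H_0$ with all centered square integrable functions of a family of independent Gaussians. Under this identification, $\mathcal G_0$ consists of jointly Gaussian variables independent of $s=f_\theta(\Gamma_0)\in\mathcal L_0$. In the Gaussian model, on the other hand, elements of $\mathcal L$ are jointly Gaussian matrices, with covariance $\langle\cdot,\cdot\rangle_{\theta_k}$ in row $k$. The proof uses both descriptions.

A finite sum $h=\sum h_\alpha(\theta)\alpha$ with continuous coefficients is called *simple*. For it, put $X_h=\sum\mathrm{diag}(h_\alpha(\theta_k))X_\alpha$. For general $h\in\mathcal H$, write $Y\approx h$ if $\|Y-X_{h'}\|\to\|h-h'\|$ for every simple $h'$. Every $h$ has such a sequence, by a diagonal argument. Both $S\approx s$ and $S_c\approx s$.

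**Lemma 3.** Let $Y\approx h$ and $Y'\approx h'$.

(a) The relation $\approx$ respects linear combinations, and multiplication of the rows by bounded factors $x_k\rightsquigarrow x(\theta)$.

(b) $(\theta_k,Y_{kt},Y'_{kt})\to(\theta,h,h')$ in law, and $\langle y_k,y'_k\rangle\rightsquigarrow\langle h,h'\rangle_\theta$. Let $\phi_\theta(x)$ be jointly continuous and uniformly Lipschitz in $x$. Then the row means of $\phi_{\theta_k}(Y_{kt})$ converge to $\mathrm E\phi_\theta(h)$ in the sense of $\rightsquigarrow$, and the centered matrix is $\approx\phi_\theta(h)-\mathrm E\phi_\theta(h)$.

(c) For bounded Lipschitz $\phi$, the matrix $Y\phi\big((Y'^TY'/N)^{1/2}\big)$ is $\approx$ an element of $\mathcal H$. This element, and the limiting singular value law of $Y'$, are the same in both models.

(d) If $\|Y'\|_{\rm op}$ is bounded, then $\sqrt N\langle y_k,y'_l\rangle$ has a limit of the form (9), with convergence of second moments. Its variance function is the same in both models.

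*Proof.* For simple elements, (a) and (b) follow from Lemma 1. Row averages concentrate because two entries of a row are asymptotically independent given the type. The general case follows by $L^2$ approximation.

For simple elements, (c) follows by approximating $\phi(\sqrt{\cdot})$ by polynomials on the limiting spectrum, and using Hölder's inequality and the consequences of Lemma 2. In general, first replace $Y$ by a simple approximant, and that by a matrix of bounded operator norm. Then approximate $Y'$. The last step is valid because Lipschitz functions of Hermitian matrices, here of the dilation of $Y'$, are Lipschitz in the Frobenius norm.

For (d), approximate in the same order. This shows that $YY'^T/N$ is close, in the mean square sense of $d^{-1}\mathrm E\|\cdot\|_F^2$, to a diagonal matrix plus a finite combination of long row-to-row words $X_\alpha/\sqrt N$. The coefficients are continuous in $(\theta_k,\theta_l)$. Since $d/N\to\gamma>0$, this is mean square closeness of $\sqrt N$ times a random off-diagonal entry. Lemma 1 gives the Gaussian limit, whose variance is the limit of the sums of squared coefficients. ∎

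By (16), rule (c) covers multiplication by $\Pi$, whitening, and the matrix $R^{-1}S_c$.

Fix a smooth odd function bounded by 1, linear near 0 and equal to 1 on $[\delta,\infty)$. Let $\tilde{\mathcal O}$ apply it to the row norms, respectively to the singular values. This map is smooth, is $C$-Lipschitz in the Frobenius norm, and is covered by Lemma 3. If the limiting row norms, respectively singular values, of $Q$ exceed $\delta$, then $\|\mathcal O(Q)-\tilde{\mathcal O}(Q)\|\to0$.

### C. Contraction near the separating solution

Let $Y\in\mathcal C$ and $Q=\Lambda Y$, where $\Lambda\succeq\delta I$ is symmetric, and diagonal in the one-unit case. Let $Y'=\mathcal O(Q')$. Then
$$\tfrac\delta2|Y-Y'|^2\le\tfrac12\langle\Lambda(Y-Y'),Y-Y'\rangle=\langle Q,Y-Y'\rangle\le\langle Q-Q',Y-Y'\rangle.\tag{17}$$
No condition on the singular values of $Q'$ is needed.

**Lemma 4.** For every $\varepsilon>0$ there are $r,\gamma_0$ such that whp the following holds. For all $k$ and all unit rows $y,y'$ in the row space of $S_c$ within distance $r$ of $s_k$,
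$$|q_k(y)-q_k(y')|\le\varepsilon|y-y'| .$$

*Proof.* Let $H$ be a bounded Lipschitz function on $\mathbb R^4$, and let $x_t$ be the columns of $S$. Consider the largest deviation of the sample mean of $H(u_1x_t,\dots,u_4x_t)$ from its expectation, over all coefficient vectors with $\|u_i\|_2\le2$. By symmetrization and the vector contraction inequality [20], its mean is at most $C_H\sqrt\gamma$. By the bounded differences inequality, it concentrates.

Among laws with bounded second moments, finitely many $H$ control the bounded Lipschitz distance to any given accuracy. Centering moves each coordinate by $O(\sqrt\gamma)$. Thus, for small $\gamma$, the empirical law of $(u_iS_c)_{i\le4}$ is uniformly close to the population law in this distance.

The second moments are also close, by (16). Since $(x^2-L)_+=x^2-\min(x^2,L)$ and the population fourth moments are bounded, the quadratic tails are uniformly small. Hence sample means of $\phi(x_1,x_2)x_3x_4$, $\phi(x_1,x_2)x_3$ and $\phi(x_1,x_2)$ are uniformly close to their expectations, for all $\phi$ that are bounded and Lipschitz with constant $K$.

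Put $p=(y-y')/|y-y'|$ and let $p'$ be a unit row in the row space. Let $\phi_1,\phi_2$ be the divided differences of $g_k$ and $g_k'$. With a bar denoting the sample mean,
$$\frac{\langle q_k(y)-q_k(y'),p'\rangle}{|y-y'|}=\overline{\phi_1(y,y')\,p\,p'}-\overline{g_k'(y)}\,\langle p,p'\rangle-\overline{\phi_2(y,y')\,p}\;\langle y',p'\rangle .$$
Replace these sample means by expectations. Then replace $\phi_1$ and $g_k'(y)$ by $g_k'(s_k)$, and $\phi_2$ by $g_k''(s_k)$, at a cost $O(r+\sqrt\gamma)$.

Since $p\perp y+y'$, the coefficient of source $k$ in $p$ is $O(r+\sqrt\gamma)$, and we may delete it at the same cost. Now $p$ is centered and independent of $s_k$. The first two terms cancel and the third vanishes. ∎

### D. The fixed point

Let $\mathcal X$ be the set of pairs $(a,\xi)$ with
$$2\delta\le a\le3K,\qquad \xi\in\mathcal L,\qquad \langle\xi,s\rangle_\theta=0,\qquad |\xi|_\theta\le3K .$$
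It is complete in the $L^2$ metric. We construct a contraction of $\mathcal X$ in two steps.

*Matrix step.* Put $y=\tilde{\mathcal O}((as+\xi)\Pi)$. In the Gaussian model this is the reference experiment with $v=|\xi|_\theta^2$. The noise is independent of $\Pi^\circ$, so its projection has operator norm at most $C\sqrt\gamma$ whp. In whitened coordinates, $T\Pi^\circ$ is therefore $\mathrm{diag}(a)+O(\sqrt\gamma)$. Consequently, whp,
$$\Lambda\succeq\tfrac32\delta I,\qquad \|Y^\circ-S^\circ\|_{\rm op}\le C\sqrt\gamma.\tag{18}$$

Lemma 3 gives the limits $m,D,V$ of Section 3. It also gives $c$. This is immediate in the one-unit case. In the symmetric case, $c_k=\gamma\langle(\phi(\Lambda)Y^\circ)_k,y_k^\circ\rangle+o(1)$, where $\phi(\lambda)$ is the mean of $1/(\lambda+\lambda')$ over the limiting eigenvalue law of $\Lambda$.

In singular vector coordinates, the derivative of the polar factor is $E_{ij}\mapsto(E_{ij}-E_{ji})/(\lambda_i+\lambda_j)$. So the divergence of $y_k^\circ$ with respect to the $k$-th noise row is $\sum_{i\ne j}U_{ki}^2/(\lambda_i+\lambda_j)$. In the one-unit case it is $(d-1)/\Lambda_{kk}$. Both equal $Nc_k+O(1)$.

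Gaussian integration by parts now gives $\langle y,\chi\rangle=\langle c\xi,\chi\rangle$ for every $\chi\in\mathcal L$ that is orthogonal to $s$ at each type. Therefore
$$y=ms+c\xi+z,\qquad z\in\mathcal G,\qquad |z|_\theta=\sigma,\tag{19}$$
with $|m-1|+\sigma\le C\sqrt\gamma$ and $0\le c\le C\gamma$.

Compare two pairs in $\mathcal X$ by (17). We have $\|(\xi-\xi')\Pi\|=\sqrt\gamma\,\|\xi-\xi'\|$. Since $y-y'\perp y+y'$ at each type, (18) gives $|\langle s,y-y'\rangle_\theta|\le C\sqrt\gamma\,|y-y'|_\theta$. Hence $y$ is $C\sqrt\gamma$-Lipschitz on $\mathcal X$.

The vector (5) is $C\gamma$-Lipschitz in $\Lambda$, from the Frobenius norm to the Euclidean norm, and $\Lambda$ is Lipschitz in $Q$. It follows that
$$(a,\xi)\mapsto(m,c,z)\quad\text{is }C\sqrt\gamma\text{-Lipschitz in }L^2.\tag{20}$$

*Scalar step.* Fix a type and $(m,c,z)$ with the bounds above. Let $\mathsf P$ be the projection onto the orthogonal complement of $1$ and $s$. For a centered variable $\xi'$ of norm at most $3K$ and for $|b|\le K$, put
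$$y'=ms+c\xi'+z,\qquad \omega=\frac1{1-c\,(g'(y')-b)},$$
and consider the map
$$(\xi',b)\mapsto\Big(\mathsf P[g(y')-by'],\ \frac{\mathrm E[\omega g'(y')]}{\mathrm E\omega}\Big).\tag{21}$$
It preserves this set. It is $C\sqrt\gamma$-Lipschitz, because $c\le C\gamma$ and $\mathsf Py'$ has norm at most $C\sqrt\gamma$. Its unique fixed point, together with $a'=\mathrm E[(g(y')-by')s]$, is $C$-Lipschitz in $(m,c,z)$. Moreover,
$$b=\rho+O(\sqrt\gamma),\qquad a'=\alpha+O(\sqrt\gamma),\qquad \mathrm E\xi'^2=w+O(\sqrt\gamma).$$

At this fixed point, $\xi'=g(y')-by'-a's-\eta$ for a constant $\eta$. Since $2Kc<1$, this equation determines $\xi'$ as a $C^1$ function of $(s,z)$, with $\partial_z\xi'=(g'(y')-b)\omega$. This derivative has mean zero by the choice of $b$. Stein's identity then shows that $\xi'\perp\mathcal G_0$. Thus $(a',\xi')\in\mathcal X$.

By (20), the two steps compose to a contraction of $\mathcal X$. Its fixed point solves (6)–(8), and it satisfies
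$$g(y)-\eta=as+by+\xi,\qquad y=\mathcal O((as+\xi)\Pi)\qquad\text{in }\mathcal H.\tag{22}$$
The output $(a',|\xi'|_\theta)$ depends only on $(a,|\xi|_\theta)$. Taking inputs $\xi=\sqrt v\,\Gamma_1$ shows that the induced map of $(a,\sqrt v)$ is a contraction too. Every solution of (6)–(8) in the stated range is a fixed point of this map and of (21). This proves part 1.

*Return to the data.* Take a matrix sequence $\approx as+\xi$ and multiply it by $\Pi$. Raise its singular values, respectively row norms, to at least $3\delta/2$. By (18), the change vanishes in norm. Write the result as $\Lambda Y^*$ with $Y^*\in\mathcal C$. Then $Y^*\approx y$, and $|y-s|_\theta\le C\sqrt\gamma<r/2$.

By (22) and Lemma 3,
$$\|Q(Y^*)-(\Lambda+\Lambda_1)Y^*\|\to0,$$
where $\Lambda_1$ is diagonal, with entries of size $O(\gamma)$ converging to $b-\mathrm Eg'(y)$. In particular, $\Lambda+\Lambda_1\succeq\delta I$.

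Apply (17), and Lemma 4 with $\varepsilon=\delta/4$. The maps $q_k$ are uniformly bounded on unit rows, so a vanishing fraction of rows contributes $o(1)$. We obtain
$$\|Y^+-Y^*\|\le\tfrac12\|Y-Y^*\|+o(1)\tag{23}$$
for every sequence $Y\in\mathcal C$ in which the expected fraction of rows with $|y_k-s_k|>r$ vanishes. Hence $Y^*$ is a successful run, and every successful run satisfies $Y\approx y$.

We have $G_{kl}=\langle y_k,(R^{-1}S_c)_l\rangle$. Also $\sum_lG_{kl}^2=\langle y_kM,y_k\rangle$, where $M$ is the pseudoinverse of $S_c^TS_c/N$. Part 3 now follows from (16) and Lemma 3(b)–(d).

### E. The recursion from the ideal solution

To apply (23) to the iterates, we must show that their rows stay near the sources. Let $y_0\in\mathcal H$ be the limit of $Z$. Define $y_{n+1}$ from $y_n$ by (1) with $\tilde{\mathcal O}$ in place of $\mathcal O$, and put $\rho_n=\mathrm Eg'(y_n)$. We construct inductively the decompositions
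$$y_n=m_ns+\sum_{i<n}c_{ni}\xi_i+z_n,\qquad g(y_n)-\rho_ny_n=\eta_n+a_ns+\xi_n+\sum_{j\le n}\beta_{nj}z_j,\tag{24}$$
where $z_n\in\mathcal G$, $\xi_n\in\mathcal L$, $\langle\xi_n,s\rangle_\theta=0$ and $|\xi_n|_\theta\le2K$. Put
$$\bar c_n=\sum_i\|c_{ni}\|_\infty,\qquad \bar\beta_n=\sum_j\|\beta_{nj}\|_\infty .$$

At a fixed type, (24) expresses $y_n$ and $\xi_n$ as functions of $s,z_0,\dots,z_n$. By Stein's identity, the second decomposition holds with
$$\beta_{nj}=\mathrm E\big[(g'(y_n)-\rho_n)\,\partial y_n/\partial z_j\big].$$
The explicit term $z_n$ in $y_n$ contributes nothing, since $g'(y_n)-\rho_n$ is centered. With $J_n=\sum_j\sup|\partial\xi_n/\partial z_j|$, we get
$$\bar\beta_n\le2K\bar c_n\max_{i<n}J_i,\qquad J_n\le2K\big(1+\bar c_n\max_{i<n}J_i\big)+\bar\beta_n.\tag{25}$$

In the Gaussian model with $S^\circ$ fixed, (24) expresses $y_n$ as a smooth function of the matrices $\xi_i\Pi^\circ$, $i<n$. Let $L_n$ be the sum over $i$ of its Frobenius Lipschitz constants in these arguments.

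Gaussian integration by parts gives the first decomposition in (24). The coefficient $c_{ni}$ is a weak limit of $N^{-1}$ times the mean divergence of a row of $y_n$ with respect to the same row of $\xi_i$. This Jacobian has rank at most $d$. Hence
$$\bar c_n\le\gamma L_n,\qquad L_{n+1}\le C\Big(1+\bar\beta_n\max_{j\le n}(L_j+\bar c_j)\Big).\tag{26}$$
We have $L_0=0$. For small $\gamma$, induction in (25) and (26) shows that $L_n$ and $J_n$ are bounded uniformly in $n$, and that $\bar c_n+\bar\beta_n\le C\gamma$.

We next prove by induction that, in the Gaussian model, $\|Y_n^\circ-S^\circ\|_{\rm op}\le C_1\sqrt\gamma$ whp, with $C_1$ independent of $n$. This holds for $n=0$. Assume it up to $n$, with $\gamma$ so small that $C_1\sqrt\gamma$ is below a small constant.

Then $2\delta\le a_n\le3K$. By (24), the matrices representing $z_0,\dots,z_n$ have operator norm at most a constant $C$ that does not involve $C_1$. So the argument of $\tilde{\mathcal O}$ at the next step differs from $\mathrm{diag}(a_n)S^\circ$ by at most $C\sqrt\gamma+C\bar\beta_n$ in operator norm. As in (18), its singular values and row norms exceed $\delta$, and the bound for $n+1$ follows.

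Thus $\tilde{\mathcal O}$ may be replaced by $\mathcal O$ at every step. Lemma 3 gives $Y^{(n)}\approx y_n$, with $|y_n-s|_\theta<r/2$. Iterating (23) proves part 2.

### F. The small ratio limit and the blind estimator

Section D gave $a=\alpha+O(\sqrt\gamma)$ and $v=w+O(\sqrt\gamma)$. With (14), this proves the first formula in (11).

For the second, put $\Delta=S^\circ S^{\circ T}/N-I$ and $\Xi=\mathrm{diag}(\sqrt v)\,\Gamma S^{\circ T}/N$. Then
$$G^\circ=\big(H(I+\Delta)H^T\big)^{-1/2}H,\qquad H=\mathrm{diag}(a)+\Xi(I+\Delta)^{-1}.$$
Linearization at $\Delta=\Xi=0$ gives, for $k\ne l$,
$$G^\circ_{kl}=\frac{\Xi_{kl}-\Xi_{lk}-a_l\Delta_{kl}}{a_k+a_l}+\mathcal R_{kl}.\tag{27}$$
The linear term has variance $(v_k+v_l+a_l^2)/[N(a_k+a_l)^2]$.

Whp, $S^\circ$ and $\Gamma$ have bounded operator norms, and $\Delta$ and $\Xi$ have operator norms $O(\sqrt\gamma)$. On this event, $\mathcal R$ is $C\sqrt\gamma$-Lipschitz in $(\Delta,\Xi)$ for the Frobenius norm. So $\mathcal R_{kl}$ is $C\sqrt{\gamma/N}$-Lipschitz in the Gaussian entries. It is also odd under a simultaneous sign change of row $k$ of $S^\circ$ and $\Gamma$. Extend it to an odd Lipschitz function. The Gaussian Poincaré inequality bounds the second moment of the extension by $C\gamma/N$. This proves part 4 and completes the proof of Proposition 1.

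For Proposition 2, compactness of $\Theta$ lets us pass to subsequences on which $\pi$ exists. The right side of (12) maps $[-K,K]^d$ into itself and is $C\gamma$-Lipschitz in the Euclidean norm. So it has a unique fixed point.

Insert any vector in $[-K,K]^d$ with $b_k\rightsquigarrow b(\theta)$. By (22), $\hat\Lambda(b)-\Lambda$ vanishes in the normalized Frobenius norm. Hence $c_k(\hat\Lambda(b))\rightsquigarrow c(\theta)$. By Lemma 3(b) and (8), this vector solves (12) up to a vanishing mean square error. The contraction property gives $\hat b_k\rightsquigarrow b(\theta)$.

By (22), the matrices with rows $\tilde g_k(I-\Pi)$ and $\tilde g_k-\hat b_ky_k$ are $\approx\xi(I-\Pi)$ and $\approx as+\xi$. Their squared row norms converge to $(1-\gamma)v$ and $a^2+v$. Thus $\hat v_k\rightsquigarrow v$ and $\hat a_k\rightsquigarrow a$.

Run the fitted experiment with the fresh matrices $\Gamma_1,\Gamma_2$. Its training signal is $\approx a\Gamma_1+\sqrt v\,\Gamma_2$. By the proof of Lemma 3(d), its gain matrix is approximated in mean square by a diagonal matrix plus words in $\Gamma_1,\Gamma_2$, with deterministic coefficients. The exceptional spectral event contributes nothing, because the norm of the inverse Wishart matrix has bounded second moment.

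These approximants are independent of the data. Taking conditional second moments shows that $\hat V_{kl}$ converges to $V(\theta,\theta')$ jointly with (9), and that $\widehat{\mathrm{SIR}}_k$ has the limit (10). Finally, (11) shows that $V$ is bounded away from zero in the symmetric case, and in the one-unit case when $w\ge1/K$. Division by $\sqrt{\hat V_{kl}}$ completes the proof. ∎
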